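\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The smallest angle limits conforming Galerkin approximation
of convex bodies and convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that on every shape regular sequence of meshes in dimension two or
higher, some convex functions are not limits of convex piecewise linear
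functions, and that the same failure occurs for polytopes with prescribed normal
fans in $\R^d$, $d\ge 3$.
The cause is a sharp bound on the commutator of the Hessians of any two limits.
The best error attainable with angles at least $\theta$ has exact order $\theta$,
however many cells are used, and for smooth bodies in $\R^3$, the commutator
bound is the only obstruction, up to a constant factor in $\theta$.
\end{abstract}

{\small\noindent{\bf Keywords:}
Convexity constraint, Galerkin approximation, shape regularity, type cones,
compensated compactness.}

\section{Introduction}

A Galerkin space is most useful when it inherits the linear structure of the
problem and comes from a mesh with well-shaped cells.
To discretize the space $\mc{K}_c(\R^d)$ of convex bodies, that is, of nonempty
compact convex sets, Rieger \cite{Rieger} studied the spaces $\mc{G}_A$ of
polytopes with facet normals among the rows of a matrix $A$.
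They approximate every body, but for $d\ge 3$, they are in general not closed
under Minkowski addition.
He asked to what extent their coordinates are linear, and how the normals should
be designed.

The space $\mc{G}_A$ is a finite union of type cones \cite{McMullen}.
Each of them consists of the polytopes whose support functions are linear on the
cells of one fan, so it is a conforming space of linear finite elements.
On a type cone, vertices depend linearly on the coordinates, and convexity is a
system of local linear inequalities.
This article determines how accurate such a space can be when its angles are
bounded from below.

\medskip

For convex functions, the question goes back to Chon\'e and Le Meur \cite{CLM},
see also \cite{LeMeur}.
They showed that convex linear finite elements fail to converge when the edge
normals of the meshes avoid an open set of directions, because all limits then
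satisfy an additional linear differential inequality.
This discovery motivated many alternative discretizations, such as
\cite{AM,MO,Mirebeau,Oberman,Wachsmuth}, but the argument does not cover
unstructured meshes, whose edges may point in all directions.
M\'erigot and Oudet \cite[Section 1]{MO} considered it likely that every sequence
of meshes fails.
Some hypothesis is needed, since Houska, M\"uller and Villanueva \cite{HMV} recently
constructed type cones, with no control of their shape, that approximate all
bodies to any given accuracy.

\medskip

In Section \ref{obssec}, we prove that the expectation of M\'erigot and Oudet is
correct under the standard hypothesis of finite element theory.
If all dihedral angles are at least $\theta$, then any two limits $f,g\in C^2$
satisfy
\[\|D^2f\,D^2g-D^2g\,D^2f\|\le\cot\theta\,\big(\Delta f\,\Delta g-\tr(D^2f\,D^2g)\big),\]
and the constant is optimal (Theorem \ref{main}).
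Hence no shape regular sequence converges, and the bodies it can reach form a
nowhere dense set (Corollary \ref{nowhere}).
It is essential to look at two functions at once, because every single convex
quadratic is a limit on rectangular grids aligned with its axes.

In Section \ref{consec}, we construct fans that match this obstruction.
For smooth bodies in $\R^3$, the above inequality turns out to be sufficient as
well, up to a constant factor in $\theta$ (Theorem \ref{converse}).
In every dimension $d\ge 3$, the best error attainable with angles at least
$\theta$ has order $\theta$ for general bodies, and order $\theta^2$ for bodies
with bounded radii of curvature (Theorem \ref{order}).

\medskip

Two classical ideas enter the proofs.
Passing to the limit in bilinear expressions of divergence form is the method of
compensated compactness of Murat and Tartar, see \cite{Tartar}, and patching local
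approximations by a maximum goes back to Richberg \cite{Richberg}.

\section{The obstruction} \label{obssec}

This section contains the negative results.
We fix our notation in Section \ref{prelim1} and prove an inequality for two
convex polygons in Section \ref{hingesec}.
In Section \ref{meshsec}, we sum it over a mesh, in Section \ref{limitsec}, we
pass to the limit, and in Section \ref{lowersec}, an anisotropic scaling turns
it into lower bounds for the error.

\subsection{Setting and preliminaries} \label{prelim1}

Let $n\ge 2$, and let $\Omega\subset\R^n$ be nonempty, open and convex.
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $B$ for the open
unit ball, and $\angle(a,b)\in[0,\pi/2]$ for the angle between the lines spanned
by $a$ and $b$.
For symmetric matrices $X$ and $Y$, we set
\[[X,Y]:=XY-YX,\qquad m(X,Y):=\tr X\,\tr Y-\tr(XY).\]

\begin{definition}
A mesh of $\Omega$ is a finite collection $\mc{T}$ of $n$-dimensional convex
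polyhedra, called cells, which cover $\Omega$, and any two of which are disjoint
or meet in a common face.
Their faces of dimension $n-1$ and $n-2$ are called walls and hinges.
\begin{itemize}
\item[a)] By $\theta(\mc{T},\Omega)$ we denote the minimum of $\pi/2$ and all
dihedral angles of cells at hinges that meet $\Omega$.
A sequence $(\mc{T}_k)_k$ is shape regular on $\Omega$ if
$\inf_k\theta(\mc{T}_k,\Omega)>0$.
\item[b)] By $\mc{V}(\mc{T},\Omega)$ we denote the cone of all convex functions
on $\Omega$ that are affine on every cell.
\end{itemize}
\end{definition}

For planar triangulations, this is the minimum angle condition.
For simplicial meshes in any dimension, it follows from the usual bound on the
ratio of diameter and inradius.
We assume neither quasi-uniformity nor nestedness.

The support function of $C\in\mc{K}_c(\R^d)$ is $\sigma_C(x):=\max_{p\in C}p^Tx$,
and the Hausdorff distance satisfies
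$\dist_H(C,C')=\max_{S^{d-1}}|\sigma_C-\sigma_{C'}|$.
A fan is a mesh $\mc{F}$ of $\R^d$ whose cells are cones with apex $0$.
We write $\theta(\mc{F}):=\theta(\mc{F},\R^d)$ and
\[\mc{G}_{\mc{F}}:=\{C\in\mc{K}_c(\R^d):\sigma_C\in\mc{V}(\mc{F},\R^d)\}.\]
For $d\ge 3$, the angles of $\mc{F}$ are those of the spherical mesh it induces
on $S^{d-1}$.
If $\mc{F}$ is the normal fan of a polytope $P$, they are the exterior angles
of the two-dimensional faces of $P$, and $\mc{G}_{\mc{F}}$ contains all
Minkowski summands of $P$.

\medskip

The first of two known facts combines Theorems 10.8 and 24.5 of \cite{Rockafellar}.

\begin{lemma} \label{rock}
If convex functions $u_k:\Omega\to\R$ converge pointwise to $f\in C^1(\Omega)$,
then $u_k\to f$ and $\sup_{p\in\partial u_k(x)}\|p-\nabla f(x)\|\to 0$ uniformly
on compact subsets of $\Omega$.
\end{lemma}

The second is the description of basic solutions, see \cite[Section 2.5]{Rieger}.

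\begin{lemma} \label{basic}
Let $a_1,\ldots,a_k\in S^1$.
Every vertex of the polytope
$\{\alpha\in\R^k_+:\sum_j\alpha_ja_j=0,\ \sum_j\alpha_j=1\}$
has at most three positive entries, and distinct vertices have distinct supports.
\end{lemma}

\subsection{An inequality at a single hinge} \label{hingesec}

Around a hinge, the gradients of a convex piecewise affine function run through
a convex polygon.
The following lemma compares two such polygons, with edge lengths $\alpha_j$
and $\beta_j$.
Indices are taken modulo $k$.

\begin{lemma} \label{hinge}
Let $\theta\in(0,\pi/2]$, and let $a_1,\ldots,a_k\in S^1$ be ordered
counterclockwise with consecutive angles at least $\theta$.
Let $\nu_j$ be $a_j$ rotated counterclockwise by $\pi/2$, and let
$\alpha,\beta\in\R^k_+$ satisfy $\sum_j\alpha_ja_j=\sum_j\beta_ja_j=0$.
If $p_j-p_{j-1}=\alpha_j\nu_j$ and $\bar p_j:=\frac12(p_{j-1}+p_j)$ for all $j$, then
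\[\sin\theta\,\Big|\sum_j\beta_j\nu_j^T\bar p_j\Big|
\le\cos\theta\sum_j\beta_ja_j^T\bar p_j.\]
\end{lemma}

\begin{proof}
Let $z$ lie on the closed arc from $a_j$ to $a_{j+1}$.
As $i$ runs from $j+1$ to $j+k$, the increments
$z^T(p_i-p_{i-1})=\alpha_iz^T\nu_i$ are first nonpositive and then nonnegative, so
\begin{equation} \label{maxprop}
z^Tp_j=\max_iz^Tp_i.
\end{equation}
This applies to $z=a_j$ and, by the assumption on the angles, to
$z_j:=\cos\theta\,a_j+\sin\theta\,\nu_j$.

A reflection of the plane changes the sign of the sum on the left-hand side and
preserves the sum on the right-hand side.
It therefore suffices to show that
\[Q(\alpha,\beta):=\sum_j\beta_jz_j^T\bar p_j\ge 0.\]
Since $\sum_j\beta_jz_j=0$, a common translation of the points $p_j$ does not
change $Q$, so $Q$ is a bilinear function of $\alpha$ and $\beta$.
Hence we may assume that both are vertices of the polytope in Lemma \ref{basic}.

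\emph{Case 1:} If $\alpha=\beta$, then
$\sum_j\beta_j\nu_j^T\bar p_j=\frac12\sum_j(\|p_j\|^2-\|p_{j-1}\|^2)=0$.
After translating $p_1$ to the origin, statement \eqref{maxprop} gives
$a_j^T\bar p_j=a_j^Tp_j\ge 0$ for all $j$, so $Q(\alpha,\beta)\ge 0$.

\emph{Case 2:} If $\alpha\neq\beta$, then at most two of the products
$\alpha_j\beta_j$ are nonzero.
Let $\alpha_i\beta_i$ be the largest product, and translate $p_{i-1}$ to the origin.
Then $z_j^Tp_j\ge 0$ for all $j$ by \eqref{maxprop}, and
$z_i^Tp_i=\alpha_i\sin\theta$.
Since $\bar p_j=p_j-\frac12\alpha_j\nu_j$, we obtain
\[Q(\alpha,\beta)=\sum_j\beta_jz_j^Tp_j-\frac{\sin\theta}{2}\sum_j\alpha_j\beta_j
\ge\sin\theta\Big(\alpha_i\beta_i-\frac12\sum_j\alpha_j\beta_j\Big)\ge 0.\qedhere\]
\end{proof}

\subsection{An inequality on the whole mesh} \label{meshsec}

Let $u,v\in\mc{V}(\mc{T},\Omega)$, and let $F$ be a wall that meets $\Omega$,
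with unit normal $\nu_F$.
When $F$ is crossed in the direction $\nu_F$, the gradients of $u$ and $v$ jump
by $\alpha_F\nu_F$ and $\beta_F\nu_F$ with $\alpha_F,\beta_F\ge 0$.
The distributional Hessian of $v$ is the measure
\begin{equation} \label{hessian}
D^2v=\sum_F\beta_F\nu_F\nu_F^T\,\mc{H}^{n-1}|_F.
\end{equation}
Let $\bar p_F$ be the mean of the gradients of $u$ on the two sides of $F$.
It is a subgradient of $u$ at every point of $F\cap\Omega$.

A flux is a bilinear map $\Lambda$ that takes a symmetric matrix and a vector to
a vector in $\R^n$.
For $\zeta\in C_c^\infty(\Omega)$ and $f,g\in C^2(\Omega)$, we define
\begin{align*}
I(\Lambda,\zeta;f,g)&:=\int_\Omega\nabla\zeta^T\Lambda(D^2g,\nabla f)\,dx,\\
I(\Lambda,\zeta;u,v)&:=\sum_F\int_F\nabla\zeta^T
\Lambda(\beta_F\nu_F\nu_F^T,\bar p_F)\,d\mc{H}^{n-1}.
\end{align*}
Given an angle $\theta$ and a skew-symmetric matrix $W$, we consider the flux
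\[\Lambda_{\theta,W}(Y,p):=\cos\theta\,\big((\tr Y)p-Yp\big)+\sin\theta\,WYp.\]
The third derivatives of $g$ cancel in the divergence of
$\Lambda_{\theta,W}(D^2g,\nabla f)$.
Mollifying $g$ and integrating by parts, we thus find
\begin{equation} \label{smoothid}
I(\Lambda_{\theta,W},\zeta;f,g)=-\int_\Omega\zeta\,q_{\theta,W}(D^2f,D^2g)\,dx,
\end{equation}
where
\[q_{\theta,W}(X,Y):=\sum_{i=1}^ne_i^T\Lambda_{\theta,W}(Y,Xe_i)
=\cos\theta\,m(X,Y)+\sin\theta\,\tr(WYX).\]
On a mesh, the corresponding quantity has a sign.

\begin{proposition} \label{discrete}
Let $0<\theta\le\theta(\mc{T},\Omega)$, and let $W$ be skew-symmetric with
$\|W\|\le 1$.
Then $I(\Lambda_{\theta,W},\zeta;u,v)\le 0$ for all $u,v\in\mc{V}(\mc{T},\Omega)$
and all nonnegative $\zeta\in C_c^\infty(\Omega)$.
\end{proposition}

\begin{proof}
On a wall $F$, the flux is the constant vector
\[\Lambda_F=\beta_F\Big(\cos\theta\,\big(\bar p_F-(\nu_F^T\bar p_F)\nu_F\big)
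+\sin\theta\,(\nu_F^T\bar p_F)W\nu_F\Big).\]
It is orthogonal to $\nu_F$ and does not depend on the sign of $\nu_F$.
For a hinge $R\subset F$, let $a_{F,R}$ be the unit vector that is normal to $R$
and points from $R$ into $F$.
The divergence theorem within each wall yields
\[I(\Lambda_{\theta,W},\zeta;u,v)
=-\sum_R\Big(\sum_{F\supset R}a_{F,R}^T\Lambda_F\Big)\int_R\zeta\,d\mc{H}^{n-2}.\]

Fix a hinge $R$ that meets $\Omega$, and orient the plane normal to it.
Number the walls $F_j\supset R$ counterclockwise, set $a_j:=a_{F_j,R}$, and choose
their normals $\nu_j$ as in Lemma \ref{hinge}.
The jumps of each gradient around $R$ sum to zero, so that lemma applies to the
projections of the gradients of $u$ onto this plane.
All pairs $(a_j,\nu_j)$ are positive orthonormal bases of the plane, so
$w:=a_j^TW\nu_j\in[-1,1]$ does not depend on $j$.
Hence
\[\sum_ja_j^T\Lambda_{F_j}=\cos\theta\sum_j\beta_{F_j}a_j^T\bar p_{F_j}
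+w\sin\theta\sum_j\beta_{F_j}\nu_j^T\bar p_{F_j}\ge 0.\qedhere\]
\end{proof}

\subsection{Limits of shape regular sequences} \label{limitsec}

We call $f$ a limit on $(\mc{T}_k)_k$ if there are
$u_k\in\mc{V}(\mc{T}_k,\Omega)$ with $u_k\to f$ pointwise.
Convex functions that converge in $L^1_{\mathrm{loc}}$ converge pointwise, so this
covers convergence in all Lebesgue and Sobolev norms.
The pairing $I$ is continuous along such sequences.

\begin{lemma} \label{limit}
Let $u_k,v_k\in\mc{V}(\mc{T}_k,\Omega)$ converge pointwise to
$f,g\in C^2(\Omega)$, let $\zeta\in C_c^\infty(\Omega)$, and let $(\Lambda_k)_k$
be a bounded sequence of fluxes.
Then
\[I(\Lambda_k,\zeta;u_k,v_k)-I(\Lambda_k,\zeta;f,g)\to 0.\]
\end{lemma}

\begin{proof}
The fluxes form a finite-dimensional space, so it suffices to treat a fixed flux.
By Lemma \ref{rock}, we have $D^2v_k\to D^2g$ in the sense of distributions.
These measures are positive semidefinite, so their masses are locally bounded,
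and they converge when tested with continuous functions of compact support.
By Lemma \ref{rock} and the mass bound, replacing $\bar p_F$ with $\nabla f$ in
$I(\Lambda,\zeta;u_k,v_k)$ causes an error that tends to zero.
By \eqref{hessian}, what remains is the integral of a fixed continuous function
with compact support against $D^2v_k$, and it converges to $I(\Lambda,\zeta;f,g)$.
\end{proof}

We arrive at the central result.

\begin{theorem} \label{main}
Let $\theta(\mc{T}_k,\Omega)\ge\theta>0$ for all $k$, and let
$f,g\in C^2(\Omega)$ be limits on $(\mc{T}_k)_k$.
Then at every $x\in\Omega$, the matrices $X=D^2f(x)$ and $Y=D^2g(x)$ satisfy
\begin{equation} \label{comm}
\|[X,Y]\|\le\cot\theta\;m(X,Y).
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{discrete}, Lemma \ref{limit} and identity \eqref{smoothid} show
that $q_{\theta,W}(X,Y)\ge 0$ for all skew-symmetric $W$ with $\|W\|\le 1$.
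As $[X,Y]$ is skew-symmetric, there are orthonormal vectors $a,b$ with
$b^T[X,Y]a=\|[X,Y]\|$.
The matrix $W:=ab^T-ba^T$ has norm one, and
\[\tr(WYX)=b^TYXa-b^TXYa=-\|[X,Y]\|.\qedhere\]
\end{proof}

\begin{remark} \label{sharp}
a) For unit vectors $a,b$ with $\angle(a,b)=\psi$, we have
$\|[aa^T,bb^T]\|=\sin\psi\cos\psi$ and $m(aa^T,bb^T)=\sin^2\psi$, so \eqref{comm}
fails if $0<\psi<\theta$.
For $\psi=\theta$, it is an equality, and on a bounded domain, both $(a^Tx)^2$ and
$(b^Tx)^2$ are limits on the meshes cut out by the hyperplanes
$a^Tx\in\frac1k\Z$ and $b^Tx\in\frac1k\Z$.
Thus the constant $\cot\theta$ is optimal.

b) For $X=\diag(1+t,1-t)$ and its rotation $Y$ by $\theta/2$, inequality
\eqref{comm} reads $t^2\le\cos\theta$.
For example, the function $28x_1^2+x_2^2$ and its rotation by $15^\circ$ are never
both limits on triangulations with angles of at least $30^\circ$.
\end{remark}

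For a sequence of fans in $\R^d$, we denote the set of reachable bodies by
\[\mc{L}:=\{C\in\mc{K}_c(\R^d):
\lim_{k\to\infty}\inf_{P\in\mc{G}_{\mc{F}_k}}\dist_H(C,P)=0\}.\]
It is closed by the triangle inequality.
Shape regularity on a single ball already rules out convergence.

\begin{corollary} \label{nowhere}
\begin{itemize}
\item[a)] If $(\mc{T}_k)_k$ is shape regular on $\Omega$, then some positive
definite quadratic form is not a limit on $(\mc{T}_k)_k$.
\item[b)] If $d\ge 3$ and the fans $(\mc{F}_k)_k$ are shape regular on some open
ball $\Omega\subset\R^d$, then $\mc{L}$ is nowhere dense in $\mc{K}_c(\R^d)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\theta\in(0,\pi/2]$ be a lower bound for the angles.

a) If $0<\angle(a,b)<\theta$, then by Remark \ref{sharp}a, inequality \eqref{comm}
fails for $aa^T+\eta\,\mathrm{Id}$ and $bb^T+\eta\,\mathrm{Id}$ when $\eta>0$ is small.

b) Otherwise $\mc{L}$ contains a neighborhood of a polytope $P$.
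Choose $x\in\Omega\setminus\{0\}$ near which $\sigma_P$ is linear.
For a unit vector $a\perp x$, let $D_a$ be the unit disc in the span of $x$ and $a$.
For small $\eta>0$, all bodies $P+\eta D_a$ belong to $\mc{L}$.
Their support functions are smooth near $x$, with Hessian $\eta aa^T/\|x\|$ at $x$.
Since $d\ge 3$, two such vectors $a$ can enclose an angle in $(0,\theta)$, which
contradicts Theorem \ref{main}.
\end{proof}

\subsection{Lower bounds for the error} \label{lowersec}

We call a body $C$ smooth if $\sigma_C\in C^\infty(\R^d\setminus\{0\})$.
For $x\in S^{d-1}$, the matrix $H_C(x):=D^2\sigma_C(x)$ annihilates $x$, and its
eigenvalues on $x^\perp$ are the principal radii of $C$ at $x$.
We measure the quality of a fan by
\[E(\mc{F}):=\sup_{C\subset\bar B}\ \inf_{P\in\mc{G}_{\mc{F}}}\dist_H(C,P),\]
and we write $E_s(\mc{F})$ for the same supremum over all smooth bodies
$C\subset\bar B$ with principal radii at most one.
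For a mesh $\mc{T}$ of $B\subset\R^n$, we set
\[E_{\mathrm{Lip}}(\mc{T}):=\sup_f\ \inf_{u\in\mc{V}(\mc{T},B)}\ \sup_B|f-u|,\]
where $f$ runs through the convex $1$-Lipschitz functions on $B$.

The obstruction becomes uniform in $\theta$ once one coordinate is stretched.
For $\theta\in(0,\pi/4]$, let $\tau:=\tan\theta$ and
$S:=\diag(\tau,1,\ldots,1)$, and put $b:=e_1+\frac12e_2$.

\begin{proposition} \label{scaled}
Let $U$ be an open ball with center $y_0$, and let $f_0,g_0\in C^2(U)$ satisfy
$D^2f_0(y_0)=e_1e_1^T$ and $D^2g_0(y_0)=bb^T$.
Then there is $\eta\in(0,1]$ such that
\[\sup_U|u\circ S-f_0|+\sup_U|v\circ S-g_0|\ge\eta\]
for all $\theta\in(0,\pi/4]$, all meshes with $\theta(\mc{T},SU)\ge\theta$, and
all $u,v\in\mc{V}(\mc{T},SU)$.
\end{proposition}

\begin{proof}
Let $W:=e_2e_1^T-e_1e_2^T$, and define
\[\tilde\Lambda_\theta(Y,p):=\frac{\tau^2}{\cos\theta}\,
S^{-1}\Lambda_{\theta,W}(S^{-1}YS^{-1},S^{-1}p).\]
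In terms of the diagonal entries $s_i$ of $S$, we have
\[\tilde\Lambda_\theta(Y,p)_i
=\sum_{j\neq i}\frac{\tau^2}{s_i^2s_j^2}(Y_{jj}p_i-Y_{ij}p_j)
+\sum_{j,l}\frac{\tau^3W_{ij}}{s_is_js_l^2}Y_{jl}p_l.\]
Since $s_is_j\ge\tau$ for $i\neq j$, all coefficients have modulus at most one.
The substitution $x=Sy$ turns Proposition \ref{discrete} and identity
\eqref{smoothid} into
\begin{equation} \label{both}
I(\tilde\Lambda_\theta,\zeta;u\circ S,v\circ S)\le 0,\quad
I(\tilde\Lambda_\theta,\zeta;f_0,g_0)=-\int_U\zeta\,\tilde q_\theta(D^2f_0,D^2g_0)\,dy
\end{equation}
for nonnegative $\zeta\in C_c^\infty(U)$, where the bilinear forms
\[\tilde q_\theta(X,Y):=\sum_ie_i^T\tilde\Lambda_\theta(Y,Xe_i)
=\frac{\tau^2}{\cos\theta}\,q_{\theta,W}(S^{-1}XS^{-1},S^{-1}YS^{-1})\]
are bounded uniformly in $\theta$.
With $\hat a:=S^{-1}e_1$ and $\hat b:=S^{-1}b$, we compute
\[\tilde q_\theta(e_1e_1^T,bb^T)
=\tau^2\big(\|\hat a\|^2\|\hat b\|^2-(\hat a^T\hat b)^2\big)
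+\tau^3(\hat a^T\hat b)(\hat a^TW\hat b)=\tfrac14-\tfrac12.\]
Hence $\tilde q_\theta(D^2f_0,D^2g_0)\le-\frac18$ on a neighborhood of $y_0$ that
does not depend on $\theta$.
Fix $\zeta\ge 0$ with support in this neighborhood and integral one.
Then the two pairings in \eqref{both} differ by at least $\frac18$.
If no $\eta$ existed, there would be angles $\theta_k$ and functions with
$u_k\circ S_k\to f_0$ and $v_k\circ S_k\to g_0$, contradicting Lemma \ref{limit}.
\end{proof}

The resulting bounds do not depend on the number of cells.

\begin{theorem} \label{lower}
For $n\ge 2$ and $d\ge 3$, there are $c_n,c_d>0$ such that all meshes $\mc{T}$
of $B\subset\R^n$ and all fans $\mc{F}$ in $\R^d$ satisfy
\[E_{\mathrm{Lip}}(\mc{T})\ge c_n\theta(\mc{T},B),\qquad
E(\mc{F})\ge c_d\theta(\mc{F}),\qquad E_s(\mc{F})\ge c_d\theta(\mc{F})^2.\]
\end{theorem}

\begin{proof}
Let $\theta:=\frac12\theta(\mc{T},B)$, and apply Proposition \ref{scaled} on $U=B$
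with $f_0(y)=(1+y_1^2)^{1/2}$ and $g_0(y)=(1+(b^Ty)^2)^{1/2}$.
The convex functions $\tau f_0\circ S^{-1}$ and $\tau g_0\circ S^{-1}$ are
$2$-Lipschitz, and one of them has distance at least $\eta\tau/2$ from the cone
$\mc{V}(\mc{T},B)$.
This proves the first bound.

\medskip

Now let $\theta:=\frac12\theta(\mc{F})$, and apply Proposition \ref{scaled} on
$U=e_d+\frac12B$ with $f_0(y)=(y_1^2+y_d^2)^{1/2}$ and
$g_0(y)=((b^Ty)^2+y_d^2)^{1/2}$.
With $\gamma:=\eta/6$, define ellipsoids $C_1$ and $C_2$ by
\[\sigma_{C_1}(Sy)=\tau\sqrt{f_0(y)^2+\gamma^2\|y\|^2},\qquad
\sigma_{C_2}(Sy)=\tau\sqrt{g_0(y)^2+\gamma^2\|y\|^2}.\]
Assume that $\dist_H(C_i,P_i)\le\eps$ with $P_1,P_2\in\mc{G}_{\mc{F}}$.
Since $\|Sy\|\le\|y\|\le\frac32$ on $U$, the choice $u=\sigma_{P_1}/\tau$ and
$v=\sigma_{P_2}/\tau$ gives $3\eps/\tau+3\gamma\ge\eta$, and hence
$\eps\ge\gamma\tau$.
The semi-axes of $C_i$ lie in $[\gamma\tau,\frac32]$, so its principal radii are
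at most $9/(4\gamma\tau)$.
The bodies $\frac23C_i$ yield the second bound, and the bodies
$\frac49\gamma\tau C_i$ yield the third.
\end{proof}

\section{Fans with optimal angles} \label{consec}

In this section, we show that the preceding results are sharp.
Section \ref{prelim2} recalls two tools, and in Section \ref{conesec}, we
decompose Hessians along well separated directions.
In Section \ref{gluesec}, we turn such decompositions into polytopes with a
common fan.
This yields a converse of Theorem \ref{main} in Section \ref{conversesec} and the
optimal order of the error in Section \ref{ordersec}.

\subsection{Preliminaries} \label{prelim2}

From now on, let $d\ge 3$.
A set $V$ of unit vectors is called $\rho$-separated if $\angle(v,v')\ge\rho$ for
all distinct $v,v'\in V$, and we write
\[K(V):=\cone(\{vv^T:v\in V\}).\]
We will smooth bodies in the usual way.

\begin{lemma} \label{smoothing}
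There is $\kappa_d\ge 2$ such that for every body $C\subset\bar B$ and every
$\delta\in(0,1]$, some smooth body $C'$ with $\dist_H(C,C')\le 2\delta$ has all
its principal radii in $[\delta,\kappa_d/\delta]$.
\end{lemma}

\begin{proof}
Let $\omega_\delta$ be a fixed radial mollifier, scaled to have support in
$\{\delta/2\le\|y\|\le\delta\}$.
By \cite[Theorem 3.4.1]{Schneider}, the function $\sigma_C*\omega_\delta$ agrees
on $S^{d-1}$ with the support function of a smooth body.
As $\sigma_C$ is $1$-Lipschitz, it differs there from $\sigma_C$ by at most
$\delta$, and its derivatives up to order two are bounded by a multiple of $1/\delta$.
Add $\delta\bar B$ to this body.
\end{proof}

The next statement is a weak form of the angle guarantee for Delaunay refinement
in \cite{MPW}.
It is needed only for the last assertion of Theorem \ref{order}.

\begin{theorem}[Delaunay refinement] \label{refine}
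There is an absolute constant $c>0$ with the following property.
If finitely many segments in the interior of a square meet only at common
endpoints, and at angles at least $\theta\in(0,\pi/3]$, then they are unions of
edges of a triangulation of the square whose angles are at least $c\theta$.
\end{theorem}

\subsection{Cones generated by separated directions} \label{conesec}

Well-conditioned matrices can be decomposed along any sufficiently dense set of
directions.
This estimate is familiar from wide stencil schemes, compare \cite{Oberman}.

\begin{lemma} \label{net}
Let $V\subset S^{n-1}$ be finite, and assume that every unit vector has an angle
at most $\delta<\pi/2$ with some element of $V$.
Then $K(V)$ contains every positive definite matrix $X$ whose condition number
$\kappa$ satisfies $(n-1)\kappa\tan^2\delta\le 1$.
\end{lemma}

\begin{proof}
Let $Y$ be symmetric with $v^TYv\ge 0$ for all $v\in V$.
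Then $\lambda_{\max}(Y)\ge 0$, and choosing $v$ near an eigenvector for the
smallest eigenvalue gives $\lambda_{\min}(Y)\ge-\tan^2\delta\,\lambda_{\max}(Y)$.
Computing the trace in an eigenbasis of $Y$, we get
\[\tr(XY)\ge\lambda_{\max}(Y)
\big(\lambda_{\min}(X)-(n-1)\tan^2\delta\,\lambda_{\max}(X)\big)\ge 0.\]
The claim follows from Farkas' lemma.
\end{proof}

In two variables, inequality \eqref{comm} can replace the bound on the condition
number.

\begin{lemma} \label{planar}
Let $\theta\in(0,\pi/2]$, and let $\mc{X}$ be a set of positive semidefinite
$2\times 2$ matrices, any two of which satisfy \eqref{comm}.
Then $\mc{X}\subset K(V)$ for some $\frac{\theta}{20}$-separated set $V\subset S^1$.
\end{lemma}

\begin{proof}
Let $\rho:=\theta/20$.
We may assume that $\mc{X}$ is compact and consists of matrices
$X=aa^T+s\,\nu\nu^T$ with orthonormal $a,\nu$ and $s\in[0,1]$.
We call $a$ the axis of $X$, and we call $X$ thin if $s\le 2\rho^2$.
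For two matrices whose axes enclose the angle $\psi$, inequality \eqref{comm} implies
\[\theta(1-s)(1-s')\sin\psi\cos\psi\le(1+ss')\sin^2\psi+(s+s')\cos^2\psi.\]
If both are thin and $\psi\le\rho$, it follows that
$0.9\,\theta\psi\le 0.1\,\theta\psi+s+s'$, so
\begin{equation} \label{cluster}
\psi\le 2(s+s')/\theta.
\end{equation}

Choose a thin matrix with minimal $s$, put its axis into $V$, discard all thin
matrices whose axes have an angle less than $\rho$ with it, and repeat until no
thin matrix is left.
By \eqref{cluster}, the axis of every thin matrix then has an angle at most
$4s/\theta=s/(5\rho)$ with an element of $V$.
Enlarge $V$ to a maximal $\rho$-separated set.
By Lemma \ref{net}, the identity belongs to $K(V)$.

Let $X\in\mc{X}$, and let $\psi_1,\psi_2\ge 0$ be the angles from its axis to the
nearest line of $V$ on either side, so that $\psi_1+\psi_2\le 2\rho$.
These lines are spanned by $w_1=a+\tan\psi_1\,\nu$ and $w_2=a-\tan\psi_2\,\nu$.
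With $t:=\tan\psi_1\tan\psi_2$, the matrix $aa^T+t\,\nu\nu^T$ is a convex
combination of $w_1w_1^T$ and $w_2w_2^T$.
We have $t\le 2\psi_1\psi_2\le 2\rho^2<s$ if $X$ is not thin, and
$t\le 2\cdot 2\rho\cdot s/(5\rho)\le s$ if $X$ is thin.
Hence $X$ is a convex combination of $aa^T+t\,\nu\nu^T$ and the identity.
\end{proof}

\subsection{A gluing construction} \label{gluesec}

For small $r>0$, fix a maximal set $y_1,\ldots,y_J\in S^{d-1}$ with pairwise
distances at least $4r$.
We call $j$ and $k$ neighbors if $\|y_j-y_k\|\le 14r$.
The number of neighbors of an index, including itself, is bounded by a constant $n_d$.

Near $y_j$, we will approximate each support function by a sum of piecewise linear
ridge functions, and then take the maximum over $j$.
The difficulty is to keep the seams of different bodies from crossing at small angles.

\begin{proposition} \label{glue}
There is $c_d>0$ with the following property.
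Let $\rho\in(0,1]$, and let $C_1,\ldots,C_M$ be smooth bodies.
Assume that for every small $r$, there are $\rho$-separated sets
$V_j\subset S^{d-1}\cap y_j^\perp$ such that
\begin{itemize}
\item[a)] $H_{C_i}(y_j)\in K(V_j)$ for all $i$ and $j$, and
\item[b)] if $d\ge 4$, then $\angle(v,v')\ge\rho$ for all $v\in V_j$ and
$v'\in V_k$ whenever $j\neq k$ are neighbors.
\end{itemize}
Then for every $\eps>0$, there are a fan $\mc{F}$ with $\theta(\mc{F})\ge c_d\rho$
and polytopes $P_i\in\mc{G}_{\mc{F}}$ with $\dist_H(C_i,P_i)\le 2\eps$ for all $i$.
\end{proposition}

\begin{proof}
We take $r$ sufficiently small and set $h:=r^{3/2}$ and $\sigma_i:=\sigma_{C_i}$.
Constants in $O(\cdot)$ may depend on $d$, $\rho$, $\eps$ and the bodies, but
not on $r$.
The letter $x$ denotes a unit vector.

\medskip

\emph{Step 1: Centers.}
We choose $z_j\in S^{d-1}$ with $\|z_j-y_j\|\le r$ so that, within any set of
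mutual neighbors, every chord $z_j-z_k$ has an angle at least $\gamma\rho$ with
the chord of every other pair, and with all vectors of the associated sets $V_l$.
Here $\gamma\in(0,1)$ depends only on $d$.

To see that this is possible, choose the points one after another.
All chords in question have length between $2r$ and $16r$.
A condition in which $z_j$ is the last point to be chosen therefore excludes only
points within distance $128\gamma\rho r$ of a line.
This is the line through $z_k$ and $z_{k'}$ when the chords $z_j-z_k$ and
$z_j-z_{k'}$ are compared, and a line through $z_k$ with a known direction otherwise.
Up to factors depending on $d$, there are at most $\rho^{2-d}$ such lines, and
each excludes at most the fraction $(\gamma\rho)^{d-2}$ of the available cap.
As $d\ge 3$, some point remains if $\gamma$ is small.

\medskip

\emph{Step 2: Nodes.}
For $v\in V_j$, let $\xi_{jv}(x):=v^Tx/y_j^Tx$.
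For each pair $(j,v)$, we choose nodes $t_l\in[2lh,(2l+1)h]$, where $l\in\Z$
and $|l|\le 5r/h$.
If $d\ge 4$, they are arbitrary.
If $d=3$, consider for distinct neighbors $j,k$ the strip
\[\Sigma_{jk}:=\{x:\|x-y_j\|\le 7r,\ \|x-y_k\|\le 7r,\ |(z_j-z_k)^Tx|\le r^{8/3}\}.\]
We require for all $v\in V_j$ and $v'\in V_k$ that
\begin{equation} \label{nodes}
\text{at no $x\in\Sigma_{jk}$ are $\xi_{jv}(x)$ and $\xi_{kv'}(x)$ both nodes of
their pairs.}
\end{equation}

This can be arranged as follows.
The normalized chord $w$ of $z_j$ and $z_k$ satisfies $y_j^Tw=O(r)$ and
$\angle(v,w)\ge\gamma\rho$, so $y_j,v,w$ is a basis with condition number $O(1)$.
For $x,x'\in\Sigma_{jk}$, we have $y_j^T(x-x')=O(r)\|x-x'\|$ and
$|w^T(x-x')|\le r^{5/3}$, and hence
\[\|x-x'\|=O\big(|\xi_{jv}(x)-\xi_{jv}(x')|+r^{5/3}\big).\]
The same holds for $\xi_{kv'}$, and both functions are $O(1)$-Lipschitz on
$\Sigma_{jk}$.
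The part of $\Sigma_{jk}$ where $\xi_{jv}\in[2lh,(2l+1)h]$ thus has diameter $O(h)$.
There $\xi_{kv'}$ attains $O(1)$ nodes, each on a set of diameter $O(r^{5/3})$.
If the nodes are chosen in the order of $j$, then \eqref{nodes} forbids for each
$t_l$ only $O(1)$ intervals of length $O(r^{5/3})$.
They cannot cover an interval of length $h$.

\medskip

\emph{Step 3: Polytopes.}
With the nodes of $(j,v)$, define the support function
\[q_{jv}(x):=\max_l\tfrac12\big((t_l+t_{l+1})v-t_lt_{l+1}y_j\big)^Tx\]
of a polygon of size $O(r)$.
If $y_j^Tx>0$ and $\xi=\xi_{jv}(x)$, then
\begin{equation} \label{ridge}
q_{jv}(x)=\tfrac12\,y_j^Tx\,\Big(\xi^2+\max_l(\xi-t_l)(t_{l+1}-\xi)\Big).
\end{equation}
The last maximum is at most $\frac94h^2$, and it is nonnegative if $|\xi|\le 9r$.

By a), we can write $H_{C_i}(y_j)=\sum_{v\in V_j}\lambda_{ijv}vv^T$ with
$\lambda_{ijv}\ge 0$, and taking traces gives $\sum_v\lambda_{ijv}=O(1)$.
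Choose colors $\chi_j\in\{1,\ldots,n_d\}$ that differ for distinct neighbors, and
put $\mu_{ij}:=i\chi_jr^{11/4}$.
We define polytopes $Z_{ij}$ and $P_i$ by
\[\sigma_{Z_{ij}}(x):=\big(\nabla\sigma_i(y_j)+\eps(1+\mu_{ij})z_j\big)^Tx
+\sum_{v\in V_j}\lambda_{ijv}q_{jv}(x),\quad
\sigma_{P_i}:=\max_j\sigma_{Z_{ij}},\]
and we call $j$ active for $i$ at $x$ if it attains this maximum.

For $\|x-y_j\|\le 1$, homogeneity and Taylor's theorem give
\[\sigma_i(x)=\nabla\sigma_i(y_j)^Tx+\frac{x^TH_{C_i}(y_j)x}{2y_j^Tx}+O(\|x-y_j\|^3).\]
Let $\delta_j:=\|x-z_j\|$, so that $z_j^Tx=1-\delta_j^2/2$, and write
\[\sigma_{Z_{ij}}(x)=\sigma_i(x)+\eps z_j^Tx+R_{ij}(x).\]
From $\nabla\sigma_i(y_j)\in C_i$, the above expansion and \eqref{ridge}, we obtain
\begin{subequations}
\begin{align}
&R_{ij}(x)\le O(r)&&\text{for all $x$},\label{Ra}\\
&R_{ij}(x)\le O(\delta_j^3+r^{11/4})&&\text{if $\delta_j\le\tfrac12$},\label{Rb}\\
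&R_{ij}(x)=\eps\mu_{ij}+O(r^3)&&\text{if $\delta_j\le 6r$}.\label{Rc}
\end{align}
\end{subequations}
Some center lies within distance $5r$ of $x$, so by \eqref{Rc}, an active index
satisfies $\eps\delta_j^2/2\le 13\eps r^2+R_{ij}(x)$.
Now \eqref{Ra} yields $\delta_j=O(\sqrt r)$, and then \eqref{Rb} yields
$\delta_j\le 6r$.
In particular, we have $\dist_H(C_i,P_i)\le 2\eps$, and all indices that are active
at $x$ for at least one $i$ are mutual neighbors.

If $j$ is active for $i$ and $k\neq j$ is active for $i'$ at $x$, then \eqref{Rc}
shows that
\[\mu_{ik}-\mu_{ij}-O(r^3)\le(z_j-z_k)^Tx\le\mu_{i'k}-\mu_{i'j}+O(r^3).\]
For $d=3$, this implies $x\in\Sigma_{jk}$.
If $j$ and $k$ are both active for $i$ as well as for $i'$, it gives
$(i-i')(\chi_k-\chi_j)r^{11/4}=O(r^3)$, and hence $i=i'$.
Thus, in every dimension,
\begin{equation} \label{seams}
\text{two distinct indices are both active at $x$ for at most one $i$.}
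\end{equation}

\medskip

\emph{Step 4: Edges.}
Let $Z_{ij}(x)$ and $P_i(x)$ denote the faces with outer normal $x$.
Then $P_i(x)$ is the convex hull of the faces $Z_{ij}(x)$ with active $j$.
For such $j$, the maximum in \eqref{ridge} is attained exactly when
$\xi\in[t_l,t_{l+1}]$.
Hence $Z_{ij}(x)$ is a sum of a point and segments parallel to
$v-\xi_{jv}(x)y_j$, where $v\in V_j$ and $\xi_{jv}(x)$ is a node.
All its points have the form
\begin{equation} \label{points}
\nabla\sigma_i(y_j)+\eps z_j+\sum_v\lambda_{ijv}\xi_{jv}(x)v+O(h)
=\nabla\sigma_i(x)+\eps z_j+O(h).
\end{equation}
Consequently, an edge of $P_i(x)$ is of one of two kinds.
\begin{itemize}
\item If both endpoints lie in the same set $Z_{ij}(x)$, it is an edge of that set.
It is then parallel to $v-\xi_{jv}(x)y_j=v+O(r)$ for some $v\in V_j$ such that
$\xi_{jv}(x)$ is a node.
We give it the label $(j,v)$.
\item Otherwise it joins $Z_{ij}(x)$ to $Z_{ik}(x)$ with active $j\neq k$.
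By \eqref{points}, its angle with $z_j-z_k$ is $O(\sqrt r)$.
We give it the label $\{j,k\}$.
\end{itemize}
Edges of $P_i(x)$ and $P_{i'}(x)$ with different labels enclose an angle of at
least $\gamma\rho/2$.
This follows from Step 1 if one label is of the second kind, and from the
separation of $V_j$ for labels $(j,v)$ and $(j,v')$.
Labels $(j,v)$ and $(k,v')$ with $j\neq k$ are covered by b) if $d\ge 4$, and they
cannot occur together if $d=3$, because of \eqref{nodes}.

\medskip

\emph{Step 5: Angles.}
Let $\mc{F}$ be the normal fan of $P_1+\dots+P_M$, so that
$P_i\in\mc{G}_{\mc{F}}$ for all $i$.
Every two-dimensional face of this sum has the form $P_1(x)+\dots+P_M(x)$.
Orient its plane.
Each of its edges, traversed counterclockwise, has the direction of an edge of
some $P_i(x)$, where a segment counts as two opposite edges.

Assume that the face has an exterior angle $\psi\in(0,\gamma\rho/2)$.
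Then two oriented edges of some $P_i(x)$ and $P_{i'}(x)$ enclose the angle $\psi$,
and by Step 4, they have the same label.
It is not of the form $(j,v)$, since such edges are exactly parallel.
So the label is $\{j,k\}$, and $i=i'$ by \eqref{seams}.
As the two edges point in almost the same direction, we may assume that both lead
from $Z_{ij}(x)$ to $Z_{ik}(x)$.
By \eqref{points}, these sets are strictly separated by a hyperplane.
But the boundary of the convex polygon $P_i(x)$ cannot cross a hyperplane twice in
the same direction.
This contradiction proves $\theta(\mc{F})\ge\gamma\rho/2$.
\end{proof}

\subsection{A converse in $\R^3$} \label{conversesec}

We can now describe the families of smooth bodies in $\R^3$ that a shape regular
sequence of fans can reach.

\begin{theorem} \label{converse}
There is an absolute constant $c>0$ such that the following statements hold for
every set $\mc{S}$ of smooth bodies in $\R^3$ and every $\theta\in(0,\pi/2]$.
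\begin{itemize}
\item[a)] If $\mc{S}\subset\mc{L}$ for a sequence of fans with
$\theta(\mc{F}_k)\ge\theta$, then $H_C(x)$ and $H_{C'}(x)$ satisfy \eqref{comm}
for all $C,C'\in\mc{S}$ and $x\in S^2$.
\item[b)] If $H_C(x)$ and $H_{C'}(x)$ satisfy \eqref{comm} for all
$C,C'\in\mc{S}$ and $x\in S^2$, then $\mc{S}\subset\mc{L}$ for a sequence of fans
with $\theta(\mc{F}_k)\ge c\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement a) follows from Theorem \ref{main}.
For b), let $(C_i)_i$ be a dense sequence in $\mc{S}$.
Lemma \ref{planar}, applied in each plane $y_j^\perp$, provides the sets $V_j$
required in Proposition \ref{glue} with $\rho=\theta/20$.
Let $\mc{F}_k$ be the fan obtained for $C_1,\ldots,C_k$ and $\eps=1/k$.
Then the closed set $\mc{L}$ contains every $C_i$, and hence $\mc{S}$.
\end{proof}

A single smooth body satisfies the hypothesis of b) with $\theta=\pi/2$.
So every body in $\R^3$ can be reached on fans adapted to it, with an absolute
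bound on the angles.
The failure in Corollary \ref{nowhere} is caused by fixing the fans in advance.

\subsection{The optimal error} \label{ordersec}

In any dimension, a bound on the anisotropy is sufficient.

\begin{proposition} \label{aniso}
There is $c_d>0$ with the following property.
Let $\kappa\ge 1$, and let $C_1,\ldots,C_M$ be smooth bodies whose principal radii
at each point are positive and differ by a factor of at most $\kappa$.
Then for every $\eps>0$, there are a fan $\mc{F}$ with
$\theta(\mc{F})\ge c_d/\sqrt\kappa$ and $P_i\in\mc{G}_{\mc{F}}$ with
$\dist_H(C_i,P_i)\le\eps$ for all $i$.
\end{proposition}

\begin{proof}
Let $\delta:=1/(2\sqrt{d\kappa})$, and start from maximal
$\frac\delta2$-separated subsets of the spheres $S^{d-1}\cap y_j^\perp$.
We move their elements one after another, each within its sphere and by an angle
of at most $\delta/2$.
When an element of the $j$-th set is moved, the number of vectors that have
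already been placed for neighbors of $j$, including $j$, and lie within the angle
$\delta$ of it is bounded in terms of $d$.
An arc of length $\delta/2$ therefore contains a position whose angle with all
vectors placed for these neighbors is at least $\rho:=\gamma\delta$, where
$\gamma>0$ depends only on $d$.

The resulting sets $V_j$ are $\rho$-separated and satisfy condition b) of
Proposition \ref{glue}.
Every direction in $y_j^\perp$ has an angle at most $\delta$ with an element of
$V_j$, so condition a) holds by Lemma \ref{net}.
\end{proof}

Together with Theorem \ref{lower}, this determines the error.

\begin{theorem} \label{order}
For $d\ge 3$, $n\ge 2$ and $\theta\in(0,\pi/3]$, we have
\[\inf_{\theta(\mc{F})\ge\theta}E(\mc{F})\asymp\theta,\qquad
\inf_{\theta(\mc{F})\ge\theta}E_s(\mc{F})\asymp\theta^2,\qquad
\inf_{\theta(\mc{T},B)\ge\theta}E_{\mathrm{Lip}}(\mc{T})\asymp\theta,\]
where $\asymp$ denotes equality up to positive factors that are bounded above and
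below in terms of the dimension.
For $n=2$, the last relation remains true if only triangulations are admitted.
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{lower}.
All three errors are at most one, and the fan of orthants and a single large
regular simplex are admissible.
Hence we only need upper bounds for small $\theta$.

Let $\delta\in(0,1]$.
By Blaschke's selection theorem \cite[Theorem 1.8.7]{Schneider}, the bodies in
$\bar B$ have a finite $\delta$-net, and the class in the definition of $E_s$
contains a finite $\delta^2$-net.
Apply Lemma \ref{smoothing} to the members of the first net, and add
$\delta^2\bar B$ to those of the second.
Proposition \ref{aniso} with $\kappa=\kappa_d/\delta^2$ and $\eps=\delta^2$ yields
a fan with
\[\theta(\mc{F})\ge c_d\delta/\sqrt{\kappa_d},\qquad E(\mc{F})\le 4\delta,\qquad
E_s(\mc{F})\le 3\delta^2.\]
Choosing $\delta$ proportional to $\theta$ proves the first two relations.

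\medskip

Now take this fan for $d=n+1$, and let $\mc{T}$ be its section with the hyperplane
$x_d=1$.
For $\|y\|<2$, the orthogonal projection of $\R^n\times\{0\}$ onto $(y,1)^\perp$
has condition number less than $3$, so it changes dihedral angles by at most this
factor.
Hence $\theta(\mc{T},2B)\ge\theta(\mc{F})/3$.
Let $f$ be convex and $1$-Lipschitz on $B$, without loss of generality with $f(0)=0$.
The closed convex hull $C$ of all points $(p,f(y)-p^Ty)$ with $y\in B$ and
$p\in\partial f(y)$ lies in the ball of radius $3$, and $f=\sigma_C(\cdot,1)$ on $B$.
It follows that $E_{\mathrm{Lip}}(\mc{T})\le 3\sqrt2\,E(\mc{F})$.

For $n=2$, apply Theorem \ref{refine} to the parts of the edges of $\mc{T}$ in $\bar B$.
This can only enlarge $\mc{V}(\mc{T},B)$, and it reduces the angle bound by a
constant factor.
\end{proof}

\section{Conclusion}

On meshes fixed in advance, conforming linear elements for the convexity
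constraint can converge for all data only if the smallest angle tends to zero in
every subdomain, and this angle dictates the best possible error.
A convergent method must therefore allow the combinatorial type to change, as the
spaces $\mc{G}_A$ do, or give up conformity, piecewise linearity or shape regularity.
Three groups of questions are not settled here.

\medskip

\emph{Cluster 1: Exact constants.}\\
The constant in Theorem \ref{main} is optimal, but Theorem \ref{converse} loses
a factor.
What is the largest condition number up to which all planar quadratics can be
limits on one sequence of triangulations with angles at least $\theta$?

\medskip

\emph{Cluster 2: Higher dimensions.}\\
Is Theorem \ref{converse} true for $d\ge 4$, or do faces of higher codimension
impose further inequalities on three or more limits?

\medskip

\emph{Cluster 3: Additional structure.}\\
The fans of Section \ref{consec} need not be simplicial or nested.
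Can the orders in Theorem \ref{order} be attained by simplicial fans in every
dimension, and can the sequence in Theorem \ref{converse}b be chosen nested?

\end{document}
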